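\documentclass[conference]{IEEEtran}
\usepackage{cite, amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rg}[1]{\mathring{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\xD}[1]{\,\mathrm{d}#1}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}
\newcommand{\vf}{\varphi}
\newcommand{\mes}{\operatorname{mes}}

\begin{document}
\title{Bilinear Koopman Modeling of Discrete-Time Control Systems: A Disproof and a Corrected Theorem on Sobolev-Type Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Morris, Ye, and Tang (arXiv:2606.10344) asserts that a smooth, non-degenerate discrete-time control system becomes exactly bilinear, with a bounded operator, when its state and input are lifted by linear--radial Sobolev kernels.
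We show that this statement is false, so that it has no proof at full strength: a finite-difference argument shows that the conclusion fails for \emph{every} system satisfying the hypotheses.
We then give a short proof of a corrected theorem with a weaker conclusion. Under the same hypotheses, a bounded exact bilinear model exists if the state and input kernels have Sobolev orders $a$ and $b$, with $a+b$ limited by the smoothness of the dynamics, and the \emph{succeeding} state is lifted with order at least $a+b+1$. For a scalar linear example, order $a+b+\frac12$ is necessary.
Finally, we exhibit a smooth system for which no pair of continuous kernels restores the original statement, provided that the state kernel separates points.
\end{abstract}

\section{Introduction}
Koopman modeling trades the nonlinearity of a system for the infinite dimension of a feature space. For a controlled system
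\begin{equation}\label{eq:system}
    x^+=f(x,u),\quad x\in\mX\subset\mR^n,\enspace u\in\mU\subset\mR^m,
\end{equation}
lifted models that are linear in the input exist only under restrictive conditions \cite{shang,heeg}. This has directed attention to models that are bilinear in a state feature and an input feature \cite{bevanda,lazar}.
Morris, Ye, and Tang \cite{morris} take these to be canonical features in reproducing kernel Hilbert spaces (RKHSs) with linear--radial kernels \cite{tangye}. Their Theorem~1 claims that, under conditions (i)--(iv) recalled in \S\ref{sec:bilinear}, some bounded operator $M=[M_1\; M_2\; M_3]$ satisfies
\begin{equation}\label{eq:claim}
    \rg\phi_{f(x,u)}=M_1\rg\phi_x+M_2\rg\vf_u+M_3(\rg\phi_x\otimes\rg\vf_u)
\end{equation}
on $\mX\times\mU$. Three aspects of earlier work bear on this claim.

\paragraph{Composition on Sobolev spaces}
The chain rule and a change of variables bound the Koopman operator of a smooth, non-degenerate autonomous system on a Sobolev RKHS \cite{kohne} and on its linear--radial variant \cite{tangye}. With inputs, Lazar \cite{lazar} bounds $g\mapsto g\circ f$ from $L^2(\mX)$ to $L^2(\mX)\otimes L^2(\mU)$ when the push-forward measure has a bounded density. Our Lemma~\ref{lem:composition} is this known type of estimate.

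\paragraph{Tensor products and mixed smoothness}
While $L^2(\mX)\otimes L^2(\mU)=L^2(\mX\times\mU)$, the norm of $H^s(\mX)\otimes H^s(\mU)$ contains mixed derivatives of total order $2s$ \cite{schmeisser}. The proof of \cite[Lemma~5]{morris} bounds this norm by derivatives of total order $s$, which is not possible. It also leaves uncounted the derivative spent on factoring out the products $x_ku_j$. The order $a+b+1$ in our corrected theorem accounts for both.

\paragraph{Isolation of composition operators}
A bounded model \eqref{eq:claim} makes $g\mapsto g\circ f(\cdot,u)$ continuous in $u$ in the operator norm. However, composition operators can be isolated in that norm, as Berkson \cite{berkson} and Shapiro and Sundberg \cite{shapiro} showed on Hardy spaces. Our disproof is an elementary Sobolev version of this phenomenon. It differs from the known rigidity of Gaussian kernels \cite{gonzalez}, which arises already without inputs.

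\par This paper set out to simplify the proof of \cite[Theorem~1]{morris}. That cannot be done, because \emph{the theorem is false}: no system satisfying its hypotheses satisfies its conclusion (Theorem~\ref{th:no}).
We prove instead that, under these hypotheses and for suitable kernel orders, \eqref{eq:claim} holds after either of two concessions: a smoother kernel on the left-hand side (Theorem~\ref{th:model}), or a closed operator in place of a bounded one (Corollary~\ref{cor:closed}). The proof needs one composition estimate where \cite{morris} uses three, and it needs neither star-convexity nor the non-degeneracy of $f(\cdot,0)$.
Theorem~\ref{th:any} shows by an example that other continuous, point-separating kernels cannot rescue the original statement in general. We know of no earlier correction, and we use no lemma of \cite{morris}.

\section{Preliminaries}\label{sec:preliminaries}
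Throughout, $\mX$ and $\mU$ contain the origin and are closures of bounded Lipschitz domains, and $f(\mX\times\mU)\subset\mX$. The Lipschitz condition is the one under which \cite{morris} identifies its RKHSs with Sobolev spaces, and the inclusion is needed for \eqref{eq:claim} to make sense. We let $\Omega\subset\mR^d$ stand for either set. The symbol $\lesssim$ denotes an inequality up to a constant factor.

\subsection{Sobolev and Linear--Radial Kernels}
The space $H^t(\mR^d)$ has norm $\norm{(1+|\xi|^2)^{t/2}\hat h}_{L^2}$, and $H^t(\Omega)$ is the space of restrictions with the quotient norm. A radial kernel $\rho(|z-z'|)$ has \emph{order} $t>d/2$ if its Fourier transform is comparable to $(1+|\xi|^2)^{-t}$. Its RKHS on $\Omega$ is then $H^t(\Omega)$, with an equivalent norm \cite{wendland}.\footnote{The exponent is printed differently in \cite[Lemma~1]{morris}. Theorem~\ref{th:no} covers all orders, so the disproof does not depend on this convention.}

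Write $e_k(z)=z_k$. The \emph{linear--radial kernel} $(z^\top z')\rho(|z-z'|)$ is a sum of $d$ kernels, so its RKHS is \cite{aronszajn,tangye}
$$ \textstyle \rg{H}^t(\Omega)=\big\{\sum_{k=1}^d e_kh_k|_\Omega : h_k\in H^t(\mR^d)\big\}. $$
The squared norm is comparable to the infimum of $\sum_k\norm{h_k}_{H^t}^2$ over all such representations. We denote the canonical feature by $\rg\phi^t_z$, or by $\rg\vf^t_u$ when $\Omega=\mU$. Thus
$$ \ip{g}{\rg\phi^t_z}=g(z),\qquad \norm{\rg\phi^t_z}=\rho(0)^{1/2}|z|. $$
Every member of $\rg{H}^t(\Omega)$ vanishes at $0$. Adjoining the constant functions as an orthogonal summand therefore gives an RKHS
$$ \mc{E}^t(\Omega):=\mR\oplus\rg{H}^t(\Omega). $$

For fractional orders we use three standard facts about a bounded Lipschitz domain $D$ and $0<\theta<1$ \cite[Ch.~3, App.~B]{mclean}. The $H^{k+\theta}(D)$ norm is equivalent to the sum of the $H^\theta(D)$ norms of the derivatives of order at most $k$. The space $H^\theta(D)$ interpolates between $L^2(D)$ and $H^1(D)$. Multiplication by a H\"older function of exponent greater than $\theta$ is bounded on $H^\theta(D)$, as one sees from the Slobodeckij form of the norm.

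\subsection{Tensor Products}
The Hilbert tensor product of two RKHSs is the RKHS of the product kernel \cite{aronszajn}, and the tensor product of two bounded operators is bounded. In particular,
\begin{equation}\label{eq:split}
    \mc{E}^a(\mX)\otimes\mc{E}^b(\mU)=\mR\oplus\rg{\mc{H}}_{xu},
\end{equation}
where
$$ \rg{\mc{H}}_{xu}:=\rg{H}^a(\mX)\oplus\rg{H}^b(\mU)\oplus\big(\rg{H}^a(\mX)\otimes\rg{H}^b(\mU)\big). $$
The $\mR$-component of a function in \eqref{eq:split} is its value at $(0,0)$. The space $\rg{\mc{H}}_{xu}$ is an RKHS on $\mX\times\mU$ with canonical feature
$$ \rg\psi_{(x,u)}=(\rg\phi^a_x,\ \rg\vf^b_u,\ \rg\phi^a_x\otimes\rg\vf^b_u). $$

The squared norm of $H^a(\mR^n)\otimes H^b(\mR^m)$ has Fourier weight $(1+|\xi|^2)^a(1+|\eta|^2)^b\leq(1+|\xi|^2+|\eta|^2)^{a+b}$. This gives the classical bounded inclusion
\begin{equation}\label{eq:mixed}
    H^{a+b}(\mR^{n+m})\subset H^a(\mR^n)\otimes H^b(\mR^m),\quad a,b\geq0.
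\end{equation}

\section{Bilinear Koopman Model}\label{sec:bilinear}
We give each of the three kernels its own order, namely $a,r>n/2$ and $b>m/2$, and ask for a bounded linear operator $M:\rg{\mc{H}}_{xu}\to\rg{H}^r(\mX)$ with
\begin{equation}\label{eq:bilinear}
    \rg\phi^r_{f(x,u)}=M\rg\psi_{(x,u)},\quad \forall (x,u)\in\mX\times\mU.
\end{equation}
The claim of \cite[Theorem~1]{morris} is that $M$ exists with $r=a$ under the following conditions.
\begin{itemize}
    \item[(i)] $\mX$ and $\mU$ are compact and star-convex about $0$.
    \item[(ii)] For some $s>(n+m)/2$, the components of $f$ have the form $f_i=\sum_k x_kp_{ik}+\sum_j u_jq_{ij}$ with $p_{ik},q_{ij}\in C^{s+1}(\mX\times\mU)$.
    \item[(iii)] $\inf_{x\in\mX}|\det \mathrm{D}_xf(x,0)|>0$.
    \item[(iv)] There is $c>0$ with $\mes\{u\in\mU:f(x,u)\in S\}\leq c\mes S$ for all $x\in\mX$ and all Borel sets $S\subset\mX$.
\end{itemize}
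Here $\mes$ is Lebesgue measure, and $C^{s+1}$ is the H\"older class when $s$ is not an integer.

\subsection{Nonexistence of the Claimed Model}
\begin{theorem}\label{th:no}
    Assume (i)--(iv). If $r\leq a$, then no bounded linear operator $M$ satisfies \eqref{eq:bilinear}, whatever the order $b$.
\end{theorem}

\par The idea is to take a finite difference of \eqref{eq:bilinear} over a tiny cluster of states. The inputs $0$ and $u$ send it to two disjoint clusters, whose features cannot cancel. Yet the model forces them to cancel up to a relative error $O(|u|)$. We write
$$ \textstyle \Delta_v^NF_z=\sum_{j=0}^Nc_jF_{z+jv},\qquad c_j=(-1)^j\binom{N}{j}, $$
so that $c_0=1$ and $\sum_jc_j=0$ for $N\geq1$.

\begin{lemma}\label{lem:scale}
    Let $t>d/2$, and let $N\geq t$ be an integer. The following hold with constants depending only on $N$, $\Omega$, and the kernel.
    \begin{itemize}
        \item[(a)] If $z,z+v,\dots,z+Nv\in\Omega$, then $\norm{\Delta_v^N\rg\phi^t_z}\lesssim|v|^{t-d/2}$.
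        \item[(b)] If $y\in\Omega\setminus\{0\}$, and finitely many $y_i\in\Omega$ satisfy $|y_i-y|\geq\delta$ with $0<\delta\leq1$, then for all real $\lambda_i$,
        $$ \textstyle \norm{\rg\phi^t_y+\sum_i\lambda_i\rg\phi^t_{y_i}}\gtrsim|y|\,\delta^{t-d/2}. $$
    \end{itemize}
\end{lemma}
\begin{proof}
    (a) The Fourier multiplier of $\Delta_v^N$ is $(1-e^{\mathrm{i}v\cdot\xi})^N$. For $h\in H^t(\mR^d)$, the Cauchy--Schwarz inequality and scaling give
    \begin{align}
        |\Delta_v^Nh(z)|^2&\lesssim\norm{h}_{H^t}^2\int_{\mR^d}\frac{\min(1,|v||\xi|)^{2N}}{|\xi|^{2t}}\xD{\xi}\notag\\
        &\lesssim|v|^{2t-d}\norm{h}_{H^t}^2.\label{eq:difference}
    \end{align}
    The integral converges because $N\geq t>d/2$. Each $g=\sum_ke_kh_k\in\rg{H}^t(\Omega)$ extends to such an $h$ with $\norm{h}_{H^t}\lesssim\norm{g}$, by cutting off the factors $e_k$ smoothly outside $\Omega$. Take the supremum over $\norm{g}\leq1$.

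    (b) Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$. The function $g(z)=|y|^{-2}(y^\top z)\chi((z-y)/\delta)$ equals $1$ at $y$ and vanishes at every $y_i$. By scaling, $\norm{g}_{\rg{H}^t}\lesssim|y|^{-1}\delta^{d/2-t}$. Take the inner product with $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:no}]
    Suppose that $M$ exists. By (iii), there is an interior point $x_0\in\mX$ with $y:=f(x_0,0)\neq0$, and a unit vector $\omega$ with $2\gamma:=|\mathrm{D}_xf(x_0,0)\omega|>0$. Fix an integer $N\geq a$ and put $x_j=x_0+j\varepsilon\omega$. Since $\sum_jc_j=0$ and $\rg\vf^b_0=0$, the model gives
    \begin{equation}\label{eq:key}
        \sum_{j=0}^Nc_j\big(\rg\phi^r_{f(x_j,0)}-\rg\phi^r_{f(x_j,u)}\big)=-M_3\big(\Delta^N_{\varepsilon\omega}\rg\phi^a_{x_0}\otimes\rg\vf^b_u\big).
    \end{equation}
    Fix any $u$ with $f(x_0,u)\neq y$. For all sufficiently small $\varepsilon\in(0,1)$, every point on the left of \eqref{eq:key} other than $f(x_0,0)$ is at distance at least $\gamma\varepsilon$ from $y$. Lemma~\ref{lem:scale}(b) on the left and Lemma~\ref{lem:scale}(a) on the right yield
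    $$ \varepsilon^{r-n/2}\leq C\,\varepsilon^{a-n/2}\,|u|, $$
    with $C$ independent of $u$ and $\varepsilon$. As $r\leq a$, we get $|u|\geq1/C$.

    Thus $f(x_0,u)=y$ for all $u\in\mU$ with $|u|<1/C$. These inputs form a set of positive measure, contradicting (iv) with $S=\{y\}$.
\end{proof}

\subsection{Existence of a Corrected Model}
\begin{theorem}\label{th:model}
    Assume (ii) and (iv). Choose $a>n/2$ and $b>m/2$ with $a+b\leq s$, the last inequality being strict if $s$ is not an integer. Then for every $r\geq a+b+1$, there is a bounded linear operator $M$ satisfying \eqref{eq:bilinear}.
\end{theorem}

\par The condition $s>(n+m)/2$ says precisely that such $a$ and $b$ exist, and $r=s+1$ is always allowed. The idea of the proof is to place $g\circ f$ in the single tensor product \eqref{eq:split}, which produces all three blocks of $M$ at once. We need one lemma on composition and one that does not involve the dynamics.

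\begin{lemma}\label{lem:composition}
    Under the assumptions of Theorem~\ref{th:model}, let $t=a+b+1$ and $p\in C^{s+1}(\mX\times\mU)$. Then $h\mapsto p\cdot(h\circ f)$ is bounded from $H^t(\mR^n)$ to $H^t(\mX\times\mU)$.
\end{lemma}
\begin{proof}
    Convergence in either space implies uniform convergence, so it suffices to treat smooth $h$. Integrating (iv) over $x$ gives
    \begin{equation}\label{eq:L2}
        \norm{h\circ f}_{L^2(\mX\times\mU)}^2\leq c\,(\mes\mX)\norm{h}_{L^2(\mR^n)}^2.
    \end{equation}
    Write $t=k+\theta$ with $k$ an integer and $0\leq\theta<1$. Each derivative of $p\cdot(h\circ f)$ of order at most $k$ is a finite sum of terms $w\cdot((\partial^\alpha h)\circ f)$. Here $|\alpha|\leq k$, and $w$ is a product of derivatives of $p$ and $f$ of order at most $k$. The factors $w$ are bounded, so \eqref{eq:L2} settles the case $\theta=0$.

    If $\theta>0$, then $t<s+1$. Hence each $w$ is H\"older with exponent greater than $\theta$ and multiplies $H^\theta$ boundedly. Composition with $f$ is bounded in $L^2$ and in $H^1$ by \eqref{eq:L2} and the chain rule, and thus in $H^\theta$ by interpolation. Each term therefore has $H^\theta$ norm $\lesssim\norm{h}_{H^t}$.
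\end{proof}

\begin{lemma}\label{lem:division}
    For $t>d/2$, restriction to $\Omega$ is a bounded operator $R:H^{t+1}(\mR^d)\to\mc{E}^t(\Omega)$.
\end{lemma}
\begin{proof}
    Any $h\in H^{t+1}(\mR^d)$ is $C^1$ with $|h(0)|\lesssim\norm{h}_{H^{t+1}}$, and Hadamard's formula reads
    $$ \textstyle h(z)=h(0)+\sum_kz_k\int_0^1(\partial_kh)(\tau z)\xD{\tau}. $$
    It is thus enough to show that $\norm{w(\tau\,\cdot)}_{H^t(\Omega)}\lesssim\norm{w}_{H^t(\mR^d)}$ uniformly in $0<\tau\leq1$. Put $[w]=\norm{\hat w}_{L^1}+\norm{|\xi|^t\hat w}_{L^2}$. Then
    $$ \norm{w}_{H^t(\Omega)}\lesssim[w]\lesssim\norm{w}_{H^t(\mR^d)}. $$
    The right inequality is Cauchy--Schwarz. For the left one, split $\hat w$ at $|\xi|=1$. The first term of $[w]$ bounds all derivatives of the low-frequency part uniformly, which suffices as $\Omega$ is bounded. The second term bounds the $H^t(\mR^d)$ norm of the high-frequency part.

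    Replacing $w$ by $w(\tau\,\cdot)$ leaves the first term unchanged and multiplies the second by $\tau^{t-d/2}\leq1$. So $[w(\tau\,\cdot)]\leq[w]$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:model}]
    Let $g=\sum_ie_ig_i\in\rg{H}^r(\mX)$, with $\norm{g_i}_{H^r(\mR^n)}\lesssim\norm{g}$. By (ii),
    \begin{equation}\label{eq:expand}
        \textstyle g\circ f=\sum_kx_kP_k+\sum_ju_jQ_j,
    \end{equation}
    where $P_k=\sum_ip_{ik}\,(g_i\circ f)$ and $Q_j=\sum_iq_{ij}\,(g_i\circ f)$.
    By Lemma~\ref{lem:composition}, these functions extend to $H^{a+b+1}(\mR^{n+m})$ with norms $\lesssim\norm{g}$. By \eqref{eq:mixed}, and with the same bound,
    \begin{align*}
        P_k&\in H^a(\mR^n)\otimes H^{b+1}(\mR^m),\\
        Q_j&\in H^{a+1}(\mR^n)\otimes H^b(\mR^m).
    \end{align*}
    The map $E_k:h\mapsto e_kh|_\Omega$ is bounded from $H^t(\mR^d)$ to $\mc{E}^t(\Omega)$ by definition. On $\mX\times\mU$ we have
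    $$ x_kP_k=(E_k\otimes R)P_k,\qquad u_jQ_j=(R\otimes E_j)Q_j, $$
    since these identities hold for elementary tensors and point evaluations are continuous. By Lemma~\ref{lem:division}, $g\circ f$ therefore lies in $\mc{E}^a(\mX)\otimes\mc{E}^b(\mU)$ with norm $\lesssim\norm{g}$. Its constant component in \eqref{eq:split} is $g(f(0,0))=g(0)=0$.

    Hence $K:g\mapsto g\circ f$ is bounded from $\rg{H}^r(\mX)$ to $\rg{\mc{H}}_{xu}$. Since
    $$ \ip{Kg}{\rg\psi_{(x,u)}}=g(f(x,u))=\ip{g}{\rg\phi^r_{f(x,u)}} $$
    for all $g$, the operator $M=K^*$ satisfies \eqref{eq:bilinear}.
\end{proof}

\par The expansion \eqref{eq:expand} and the use of Hadamard's formula come from \cite{morris}. The simplification is that $g\circ f(\cdot,0)$, $g\circ f(0,\cdot)$, and the remainder are never estimated separately.

Condition (iv) enters only through Lemma~\ref{lem:composition}. It can be dropped if $r>s+1+n/2$, because then $g_i\in C^{s+1}$ by the Sobolev embedding, and $P_k,Q_j\in C^{s+1}\subset H^{a+b+1}(\mX\times\mU)$ directly. This is useful when $m<n$: the set $f(x,\mU)$ is then null, so (iv) never holds.

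\par One may also keep a single state kernel by giving up boundedness. Unbounded Koopman operators on RKHSs are familiar for autonomous systems \cite{gonzalez,colbrook}.
\begin{corollary}\label{cor:closed}
    Let $f$, $a$, and $b$ be as in Theorem~\ref{th:model}. Then \eqref{eq:bilinear} holds with $r=a$ for a closed, densely defined operator $M$ whose domain contains every $\rg\psi_{(x,u)}$.
\end{corollary}
\begin{proof}
    Regard $K$ as an operator from $\rg{H}^a(\mX)$ to $\rg{\mc{H}}_{xu}$ with the dense domain $\rg{H}^{a+b+1}(\mX)$. Its adjoint $M$ is closed. The identity $\ip{Kg}{\rg\psi_{(x,u)}}=\ip{g}{\rg\phi^a_{f(x,u)}}_{\rg{H}^a}$ shows that $\rg\psi_{(x,u)}$ is in the domain of $M$ and has image $\rg\phi^a_{f(x,u)}$. These canonical features span a dense subspace of $\rg{\mc{H}}_{xu}$.
\end{proof}

\subsection{Example}
The stable linear system
\begin{equation}\label{eq:example}
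    x^+=(x+u)/2,\qquad\mX=\mU=[-1,1],
\end{equation}
satisfies (i)--(iv) for every $s>1$, with $c=2$. By Theorem~\ref{th:no}, it is a counterexample to \cite[Theorem~1]{morris}. So is the system $x^+=0.95x-0.2x^3+u$ simulated in \cite{morris}, with $\mU=[-\frac14,\frac14]$ to keep $\mX=[-1,1]$ invariant.

System \eqref{eq:example} also shows that the order in Theorem~\ref{th:model} cannot in general be lowered by more than one half.
\begin{proposition}\label{prop:sharp}
    If a bounded $M$ satisfies \eqref{eq:bilinear} for the system \eqref{eq:example}, then $r\geq a+b+\frac12$. In particular, for integer orders, this system has a bounded model if and only if $r\geq a+b+1$.
\end{proposition}
\begin{proof}
    Fix an integer $N\geq a+b+1$. Taking differences of \eqref{eq:bilinear} in both variables at $(\frac12,0)$ gives, for small $\varepsilon>0$,
    $$ \sum_{j,k=0}^Nc_jc_k\,\rg\phi^r_{1/4+(j+k)\varepsilon/2}=M_3\big(\Delta_\varepsilon^N\rg\phi^a_{1/2}\otimes\Delta_\varepsilon^N\rg\vf^b_0\big). $$
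    If $g(u)=uh(u)$, then $\Delta^N_\varepsilon g(0)=-N\varepsilon\,\Delta_\varepsilon^{N-1}h(\varepsilon)$. So \eqref{eq:difference} gives $\norm{\Delta^N_\varepsilon\rg\vf^b_0}\lesssim\varepsilon^{b+1/2}$. With Lemma~\ref{lem:scale}, we obtain $\varepsilon^{r-1/2}\lesssim\varepsilon^{a-1/2}\varepsilon^{b+1/2}$. Letting $\varepsilon\to0$ proves the first assertion, and Theorem~\ref{th:model} then gives the second.
\end{proof}

\section{Bilinearity under Other State and Input Liftings}\label{sec:any}
One might hope to keep both boundedness and a single state kernel by leaving the Sobolev class, perhaps with kernels adapted to $f$. Conditions (i)--(iv) do not guarantee this either. On $\mX=\mU=[-1,1]$, consider
\begin{equation}\label{eq:threshold}
    f(x,u)=(1-u)F(x)+uG(x),
\end{equation}
where $F(x)=\frac14\tanh(8x)$, and $G(x)$ equals $\frac14$ for $x\leq0$ and $\frac14(1+e^{-1/x})$ for $x>0$.

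\begin{theorem}\label{th:any}
    The system \eqref{eq:threshold} satisfies (i)--(iv) for every $s>1$. Let $x\mapsto\phi_x\in\mc{H}$ be bounded and injective, and let $u\mapsto\vf_u\in\mc{G}$ be continuous at $0$, where $\mc{H}$ and $\mc{G}$ are any Hilbert spaces. Then no bounded linear operators $M_1,M_2,M_3$ satisfy
    $$ \phi_{f(x,u)}=M_1\phi_x+M_2\vf_u+M_3(\phi_x\otimes\vf_u)\enspace\text{on }\mX\times\mU. $$
\end{theorem}

\par This covers the canonical features of any two continuous kernels, as long as the state kernel separates points. The idea is to take a difference in the input at each of $k$ consecutive steps. The model makes the result decay geometrically in $k$, while the dynamics keep it constant.

\begin{proof}
    The map $f$ is smooth with $f(0,0)=0$, so Hadamard's formula gives (ii). We have $|f|\leq2\cdot\frac14+\frac12=1$ and $F'>0$. Also $\partial_uf=G-F\geq\frac14(1-\tanh8)>0$. These give invariance, (iii), and (iv), and (i) is clear.

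    Suppose that the model exists. On $\mR\oplus\mc{H}$, put $\Phi_x=(1,\phi_x)$ and
    $$ A_u(\lambda,z)=\big(\lambda,\ M_1z+\lambda M_2\vf_u+M_3(z\otimes\vf_u)\big). $$
    Then $A_u\Phi_x=\Phi_{f(x,u)}$ and $\norm{A_u-A_0}\lesssim\norm{\vf_u-\vf_0}$. Fix $v\in[-1,0)$ with $\norm{A_0-A_v}\leq\frac12$.

    Since $f(0,v)<0$ and $F'(0)=2$, there is a small $\zeta>0$ with $f(\cdot,v)\leq0$ on $[0,\zeta]$ and $F(\zeta)\geq\zeta$. The intermediate value theorem gives points $x_k\in[0,\zeta]$ with $x_0=\zeta$ and $F(x_k)=x_{k-1}$. Both inputs $0$ and $v$ map $[-1,0]$ into itself, because $f(\cdot,v)\leq F$.

    For $k\geq1$, expand $(A_0-A_v)^k\Phi_{x_k}$ into $2^k$ signed terms. The term $A_0^k\Phi_{x_k}$ equals $\Phi_\zeta$. In every other term, the first use of $v$ sends the state into $[-1,0]$, where it stays. Those terms are thus $\pm\Phi_z$ with $z\leq0$, and their signs sum to $-1$. As $A_1\Phi_z=\Phi_{1/4}$ for all $z\leq0$,
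    $$ \Phi_{G(\zeta)}-\Phi_{1/4}=A_1(A_0-A_v)^k\Phi_{x_k}. $$
    The right-hand side has norm $O(2^{-k})$. Hence $\phi_{G(\zeta)}=\phi_{1/4}$, which contradicts injectivity because $G(\zeta)>\frac14$.
\end{proof}

\section{Conclusions and Open Problems}
The bounded model asserted in \cite[Theorem~1]{morris} exists for none of the systems that satisfy its hypotheses. For kernel orders as in Theorem~\ref{th:model}, exact bilinearity does hold if the succeeding state is lifted by a smoother kernel, or if the operator is only required to be closed.

\par The correction matters for multi-step prediction, since the bounded operator of Theorem~\ref{th:model} cannot be iterated on one space. For infinitely smooth $f$ satisfying (ii) and (iv), one can instead chain the models between the state orders $a+k(b+1)$, $k=0,1,2,\dots$, which is exact over any finite horizon.

\par Two questions are left open here. The first is the smallest admissible real order $r$; for \eqref{eq:example}, the threshold lies between $a+b+\frac12$ and $a+b+1$. The second is to characterize the systems that admit a bounded bilinear model with a single continuous, injective state lifting and a continuous input lifting. Linear systems do, with $\phi_x=x$ and $\vf_u=u$, whereas \eqref{eq:threshold} does not.

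\end{document}
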